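\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Evolution among All Strategies of the Finitely Repeated Prisoners' Dilemma--Under Point Mutation the Long-Run Shortfall from Random Play Is at Most Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Backward induction prescribes defection throughout the finitely repeated Prisoners' Dilemma, and the replicator dynamics is known to reach the same outcome. Lindgren and Verendel found numerically that mutation can bring cooperation back when a few strategies that make and answer out-of-equilibrium moves are included, although for a vanishing share of the time as mutation becomes rare. Here we make no selection of strategies. An infinite population follows replicator-mutation dynamics on all $2^{2^N-1}$ pure strategies of the $N$-round game, and the reply to each history is redrawn by a fair coin at a small rate $\epsilon>0$. We prove that, from every initial state, the long-run average score is at least the score of random play minus $O(\log(N/\epsilon))$. Suppose that random play pays more than mutual defection, $T+R+S>3P$. Then a positive share of all moves is cooperative, on every trajectory, once $N$ exceeds a constant times $\log(1/\epsilon)$. In the donation game the share is asymptotically at least one half as $N$ grows. The order of this critical length is sharp, since below a smaller constant times $\log(1/\epsilon)$ all fixed points are close to full defection. Under the same payoff condition, the replicator dynamics without mutation, started from the uniform population, needs a time exponential in $N$ to settle on defection. The method covers all finite symmetric two-player stage games, as well as biased mutations. In particular, a sufficiently strong bias towards forgiving reciprocity gives nearly full cooperation, on time average, in every sufficiently long Prisoners' Dilemma and from every initial state.
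\end{abstract}

\section{Introduction}

Evolutionary models are often used to support equilibrium predictions without assuming that agents can reason their way to them. The finitely repeated Prisoners' Dilemma is a demanding test of this idea. Backward induction leaves defection in every round as the only equilibrium outcome, whereas human subjects commonly cooperate until shortly before the end \cite{Selten}. The basic evolutionary result sides with backward induction. Following work by Nachbar \cite{Nachbar}, Cressman \cite{Cressman} proved that the replicator dynamics, started with all strategies present, converges to a Nash equilibrium, whatever the length of the game.

Lindgren and Verendel \cite{LV} asked when this agreement survives mutation, if players can react to moves that equilibrium rules out. To a set of conditional cooperators they added ``Convincers'', who keep cooperating after a first defection, and ``Followers'', who start by defecting but accept an offer of cooperation. In their computations Followers drift into a defecting population until Convincers can invade, and the resulting cycles persist at very small mutation rates. The range of payoffs with cycles grows with the length of the game.

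Two reservations, both noted in \cite{LV}, limit what can be concluded from this. The outcome depends on a choice of $3N-1$ strategies out of the $2^{2^N-1}$ that the $N$-round game allows. Moreover, the cooperative part of a cycle shrinks to nothing with the mutation rate, so that backward induction still describes almost all play. One would like to know whether out-of-equilibrium play matters when nobody chooses the strategies, whether it affects average behaviour, and how long the game must be for this to happen.

The aim of this paper is to answer these questions for the entire strategy set under point mutation. A strategy is a table with one reply for each history, and each reply is redrawn by a fair coin at rate $\epsilon$. The uniform mutation of \cite{LV}, which replaces the whole table, may be present as well. We prove that on every trajectory of the infinite-population dynamics the long-run average score is at least
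\[
N\,\frac{T+R+P+S}{4}-O\!\left(\log\frac{N}{\epsilon}\right),
\]
where $T,R,P,S$ are the usual payoffs. The first term is what two coin-tossing players earn. If $T+R+S>3P$, full defection falls short of it by an amount proportional to $N$. Evolution then fails to produce the backward induction outcome, even on average, at mutation rates that are exponentially small in $N$. Conversely, if point mutation is the only mutation and $N$ is below a small multiple of $\log(1/\epsilon)$, all fixed points are close to full defection. The critical length is therefore of order $\log(1/\epsilon)$.

The argument also says something about the equation of \cite{LV} on the entire strategy set, and about the plain replicator dynamics. For the same payoffs, and from a uniform initial population, neither can settle on defection before a time exponential in $N$. Finally, we extend the score bound to all finite symmetric two-player stage games and to biased mutations. A strong enough bias towards forgiving Followers gives nearly full cooperation on time average in long games, for all Prisoners' Dilemma payoffs.

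Most of the rigorous work on evolution and backward induction keeps the game fixed while mutation vanishes. Drift at unreached decision nodes is central in N\"oldeke and Samuelson \cite{NS} and in Binmore and Samuelson \cite{BS}. Hart \cite{Hart} shows, in a stochastic model of generic perfect-information games, that rare mutations in suitably large populations select backward induction. Ponti \cite{Ponti} studies cycles in the Centipede game, and Bauer et al.\ \cite{Bauer} study the limits of replicator-mutation fixed points. That variation maintained by mutation can promote cooperation was shown for threshold strategies by McNamara et al.\ \cite{McNamara}. It has also been found, mainly by simulation, for short-memory strategies in infinitely repeated games \cite{Tkadlec,Nowak}. The bounds proved here concern all strategies at once, and they do not require the attractors to be known.

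Our work is also related to equilibrium explanations of cooperation, which introduce committed types \cite{KMRW} or restrict the players to finite automata \cite{Neyman85,PY,Neyman98}. The idea that a random opening can exhaust an opponent's capacity comes from the literature on automata. There the capacity is imposed, and the conclusion is that some cooperative equilibrium exists. Here a capacity limit arises from the dynamics, and the conclusion holds for every trajectory. The use of an unexpected move to leave an inefficient state goes back to Robson's secret handshake \cite{Robson}. In population genetics it is known that mutation limits the information that selection can maintain \cite{Eigen}, and that rarely expressed genes are under weak selection \cite{VanDyken}. Our proof uses the standard description of mutation and selection by weighted lines of descent \cite{BG}, and one of its steps is akin to the regret bounds for exponential weights \cite{HW}.

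\section{Evolutionary Dynamics}
\label{sec:model}

Two players meet for $N$ rounds. In each round the row player receives
\[
\begin{array}{c|cc}
 & C & D\\ \hline
C & R & S\\
D & T & P
\end{array}
\]
with $T>R>P>S$ and $2R>T+S$. We use the constants
\begin{gather*}
M=\frac{T+R+P+S}{4},\qquad L=\frac{T+R-P-S}{4},\\
\Delta=T-S,\qquad \gamma=\max\{R-P,\;T+S-2P\}.
\end{gather*}
Thus $M$ is the payoff per round of random play, and $M>P$ means $T+R+S>3P$. This condition holds for the tournament payoffs $(T,R,P,S)=(5,3,1,0)$ of Axelrod \cite{Axelrod}, and for every donation game $(b,b-1,0,-1)$ with $b>1$. In the normalisation $R=1$, $S=0$ of \cite{LV} it reads $P<(T+1)/3$, which covers five sixths of their parameter square.

\subsection{The Entire Strategy Set and Its Mutations}

Let $H$ be the set of sequences of actions of length $0,1,\dots,N-1$. A strategy is a table $\sigma:H\to\{C,D\}$, whose entry $\sigma(h)$ is the action taken when the opponent has so far played $h$. The set $\Omega$ of all tables has $n=2^{2^N-1}$ elements. We write $u(\sigma,\tau)$ for the total score of $\sigma$ against $\tau$, and extend $u$ bilinearly to distributions on $\Omega$.

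The state of the population is a distribution $x$ on $\Omega$. Strategy $\sigma$ has score $s_\sigma=u(\sigma,x)$, and the average score is $s=u(x,x)$. Each entry of each table is redrawn by a fair coin at rate $\epsilon$, and the whole table is redrawn at rate $\mu$. With $\sigma^h$ denoting $\sigma$ with the entry $h$ reversed, the dynamics is
\begin{equation}
\frac{dx_\sigma}{dt}=x_\sigma(s_\sigma-s)+\mu\Big(\frac1n-x_\sigma\Big)+\frac{\epsilon}{2}\sum_{h\in H}\big(x_{\sigma^h}-x_\sigma\big).
\label{eq:dyn}
\end{equation}
For $\epsilon=0$ this is the equation of \cite{LV} on the set $\Omega$, with their mutation rate renamed $\mu$. For $\epsilon=\mu=0$ it is the replicator dynamics. Point mutation of tables is a standard operator in simulations of repeated games, see e.g.\ \cite{Lindgren}. A player consults only $N$ entries in an encounter, so point mutations that affect a given encounter occur at rate at most $\epsilon N$.

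\subsection{Measuring Cooperation}

Let two players be drawn independently from $x$. Let $c_k$ be the probability that the first one cooperates in round $k$, and let $c=c_1+\dots+c_N$. The outcomes $CD$ and $DC$ are equally likely, so the expected payoff in round $k$ is
\begin{equation}
P+(R-P)\Pr(CC)+(T+S-2P)\Pr(CD)\le P+\gamma c_k .
\label{eq:round}
\end{equation}
In particular $s\le NP+\gamma c$. Since the two payoffs in a round sum to at most $2R$, we also have $s\le NR$.

Trajectories may oscillate, and we therefore use the time averages
\[
\av{s}_t=\frac1t\int_0^t s(r)\,dr,\qquad \av{s}_\infty=\liminf_{t\to\infty}\av{s}_t ,
\]
with the same notation for other quantities.

\section{Dynamic Behaviour and Fixed Point Analysis}

We first bound the score on all trajectories. We then compare this bound with the fixed points of short games, and go on to the time needed to reach defection. The section ends with the general result from which the score bounds follow.

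\subsection{Persistent Cooperation in Long Games}

\paragraph{Proposition 1:}
Let $0<\epsilon\le\Delta/2$ and $\mu\ge0$. For every $N$, every initial state and every $t>0$, the solution of Equation~(\ref{eq:dyn}) satisfies
\begin{equation}
\av{s}_t\ \ge\ NM-L\log_2\frac{2\Delta N}{\epsilon}-\frac{\Delta N(2+\ln N)}{\epsilon t}.
\label{eq:main}
\end{equation}
Consequently, the long-run share of cooperative moves satisfies
\begin{equation}
\frac{\av{c}_\infty}{N}\ \ge\ \frac{M-P}{\gamma}-\frac{L}{\gamma N}\log_2\frac{2\Delta N}{\epsilon}.
\label{eq:share}
\end{equation}

\paragraph{Proof 1:} See Appendices A and B.\\

The initial state is arbitrary, so it may consist of unconditional defectors only, and (\ref{eq:main}) applies to every time window of length $t$. In the donation game $(M-P)/\gamma=1/2$. For any $b>1$ and any small fixed $\epsilon$, the share of cooperative moves is thus at least $1/2-o(1)$ as $N\to\infty$.

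The reason for the bound can be described briefly. Selection acts on an entry only when that entry is used. In round $j+1$ a player has $2^j$ entries, and their probabilities of being used sum to one. Hence only of the order of $N/\epsilon$ of them can be held far from the coin toss that mutation produces. A player who moves at random soon presents the opponent with histories outside this limited stock. After about $\log_2(N/\epsilon)$ rounds the opponent is in effect tossing coins too, and the random player earns $M$ per round. The population cannot earn less on average, since such players would then outgrow it.

As an example, take the payoffs $(5,3,1,0)$ and the length $N=200$ of Axelrod's first tournament, with $\epsilon=10^{-9}$ and $\mu=0$. Backward induction gives a score of $200$, while Proposition~1 gives $\av{s}_\infty>378$ on every trajectory.

Mutation alone does not supply this much cooperation to a population in which it is selected against. Call a strategy a Convincer, in a wide sense, if it cooperates at least once against an unconditional defector, and let $f$ be the frequency of such strategies. Two non-Convincers defect throughout, so $s\le NP+2fN(R-P)$. In the example this gives $\av{f}_\infty>0.22$, although a non-Convincer mutates into a Convincer at a rate of only $\epsilon N/2=10^{-7}$.

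\subsection{Fixed Points and the Critical Length of the Game}

Equation~(\ref{eq:dyn}) always has a fixed point, by Brouwer's theorem. In short games its fixed points agree with backward induction. Put
\[
\rho=\frac{T-P}{\min\{T-R,\;P-S\}}>1 .
\]

\paragraph{Proposition 2:}
For $\epsilon>0$ and $\mu\ge0$, every fixed point satisfies
\begin{equation}
c\le\frac{(\mu+2^{N-1}\epsilon)(\rho^N-1)}{\gamma}.
\label{eq:fixed}
\end{equation}
Now let $T+R+S>3P$ and $\mu=0$. Let $\epsilon\to0$ and $N\to\infty$ with $N/\log_2(1/\epsilon)\to\lambda\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $\lambda<1/\log_2(2\rho)$, then $c\to0$, uniformly over all fixed points.
\item[(ii)] If $\lambda>L/(M-P)$, then, uniformly over all trajectories,
\[
\frac{\av{c}_\infty}{N}\ge\frac{M-P-L/\lambda}{\gamma}-o(1),
\]
where the first term on the right is positive.
\end{enumerate}

\paragraph{Proof 2:} See Appendix C.\\

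For these payoffs, then, the greatest length at which some trajectory can remain near full defection is of order $\log(1/\epsilon)$. For $(5,3,1,0)$ the two constants are $1/3$ and $7/5$. Part (i) also shows that the logarithm in (\ref{eq:main}) cannot be replaced by a term of smaller order, because those fixed points fall short of $NM$ by at least $N(M-P)-o(1)$.

\subsection{The Time Needed to Reach Defection}

Without mutation, a population containing all strategies ends in defection \cite{Cressman}, although long cooperative transients have been seen in simulations \cite{Nachbar}. On the entire strategy set the transient can be bounded from below. The elapsed time now takes the place of $1/\epsilon$.

\paragraph{Proposition 3:}
Let $x(0)$ be the uniform distribution on $\Omega$, and let $\epsilon\ge0$ and $\mu\ge0$ be arbitrary. For all $t\ge2/(\Delta N)$,
\begin{equation}
\av{s}_t\ge NM-L\log_2(2\Delta Nt).
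\label{eq:transient}
\end{equation}
Consequently, if $v<M$ and $N\ge4L/(M-v)$, then
\begin{equation}
\sup\{t\ge0:\ s(t)>Nv\}\ \ge\ \frac{M-v}{4\Delta N(R-v)}\;2^{N(M-v)/(2L)} .
\label{eq:last}
\end{equation}

\paragraph{Proof 3:} See Appendices A and B.\\

When $M>P$ we may choose $v$ between $P$ and $M$. The $N$ steps of backward induction then take evolution a time exponential in $N$. In the 200-round example, the plain replicator dynamics still has an average score above $314$ over the time interval $[0,10^{20}]$.

\subsection{Other Games and Biased Mutations}
\label{sec:general}

Consider any symmetric two-player stage game with a finite set $A$ of at least two actions, and let $\Delta>0$ be the difference between its largest and smallest payoff. Define $H$, $\Omega=A^H$ and $u$ as before. For each $h\in H$ let $q_h$ be a distribution on $A$ with positive weights, and let $q(\sigma)=\prod_hq_h(\sigma(h))$ be their product.

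An entry $h$ of length $|h|=j$ is redrawn from $q_h$ at rate $\epsilon_j\ge0$, and the whole table is redrawn from $q$ at rate $\mu\ge0$. Writing $\sigma[h,a]$ for $\sigma$ with the entry $h$ set to $a$, we have
\begin{equation}
\frac{dx_\sigma}{dt}=x_\sigma(s_\sigma-s)+(Qx)_\sigma ,
\label{eq:gen}
\end{equation}
where $Q$ is the linear operator
\[
(Qx)_\sigma=\mu\Big(q(\sigma)\sum_\tau x_\tau-x_\sigma\Big)+\sum_{h\in H}\epsilon_{|h|}\Big(q_h(\sigma(h))\sum_{a\in A}x_{\sigma[h,a]}-x_\sigma\Big).
\]
With positive rates and no selection the population would tend to $q$ and score $u(q,q)$. We call this the drift score.

Two constants describe the mutations. The first is
\[
\kappa=1-\min_{h,a}q_h(a)\in[1/2,1).
\]
The second measures how much a single move can matter between two players drawn from $q$. Suppose that the first player has played $\alpha\in A^j$ and the second $\beta\in A^j$. Let $V(\alpha,\beta)$ be the expected total score of the first player over all $N$ rounds if, from then on, each of them answers a history $h$ of the other by an independent draw from $q_h$. For $j<N$ and $b\in A$ put
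\[
W(\alpha,\beta;b)=\sum_{a\in A}q_\beta(a)\,V(\alpha a,\beta b),\qquad
\Lambda=\max_{\alpha,\beta,b,b'}\big|W(\alpha,\beta;b)-W(\alpha,\beta;b')\big| .
\]
If $q_h$ is the same for all $h$, a move has no effect on later rounds, and $\Lambda\le\Delta$.

\paragraph{Proposition 4:}
The solutions of Equation~(\ref{eq:gen}) satisfy the following.
\begin{enumerate}
\item[(a)] If $\epsilon_*=\min_j\epsilon_j>0$, then for every initial state and every $t>0$,
\[
\av{s}_t\ge u(q,q)-\Lambda\sum_{j=0}^{N-1}\min\Big\{\kappa,\frac{\kappa^j\Delta N}{4\epsilon_j}\Big\}-\frac{N\big(\Lambda+\Delta(1+\ln N)\big)}{\epsilon_*t}.
\]
\item[(b)] If $x(0)=q$, then for all nonnegative rates and every $t>0$,
\[
\av{s}_t\ge u(q,q)-\Lambda\sum_{j=0}^{N-1}\min\Big\{\kappa,\frac{\kappa^j\Delta Nt}{4}\Big\}.
\]
\item[(c)] If all $\epsilon_j$ equal $\epsilon\in(0,\Delta/2]$, then for every initial state,
\[
\av{s}_\infty\ge u(q,q)-\frac{\Lambda}{1-\kappa}\ln\frac{2\Delta N}{\epsilon}.
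\]
\end{enumerate}

\paragraph{Proof 4:} See Appendix A.\\

For a fixed mutation bias that does not depend on the history, part (c) says that selection lowers the long-run score by at most $O(\log(N/\epsilon))$ below the drift score. This holds however poor the equilibria of the stage game are.

Part (a) shows that the effect does not need exponentially many mutations per table. In the unbiased Prisoners' Dilemma take $\epsilon_j=\min\{\epsilon,\Delta N^22^{-j}\}$. The total rate of point mutation, $\sum_j2^j\epsilon_j$, is then at most $\Delta N^3$. Each term of the sum in (a) grows by at most $1/(4N)$, so the long-run score bound of Proposition~1 is lowered by at most $\Delta/4$.

Our last result concerns mutations that tend to produce forgiving Followers. Here no condition on $T+R+S-3P$ is needed.

\paragraph{Proposition 5:}
Consider any Prisoners' Dilemma as in Section~\ref{sec:model}, with $\mu\ge0$ and all $\epsilon_j$ equal to $\epsilon\in(0,\Delta/2]$. Let $0<\delta\le1/2$. Suppose that $q_h(C)=1/2$ if $h$ ends with $D$, and $q_h(C)=1-\delta$ otherwise. Then, from every initial state,
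\[
\frac{\av{s}_\infty}{N}\ge R-\eta,\qquad\text{where}\quad \eta=2\Delta\Big(\delta+\frac{1}{\delta N}\ln\frac{2\Delta N}{\epsilon}\Big).
\]
The long-run share of rounds with mutual cooperation is at least
\[
1-\frac{\eta}{\min\{R-P,\;R-(T+S)/2\}} .
\]

\paragraph{Proof 5:} See Appendix B.\\

Thus any level of cooperation short of the full one is guaranteed by a bias that does not depend on $\epsilon$, in games whose length is a sufficiently large multiple of $\log(1/\epsilon)$.

\section{Discussion and Conclusion}

Defection from the first round is an equilibrium only if no offer of cooperation is answered too generously. There are exponentially many ways to make such an offer. A reasoning player disposes of them all by one argument, but selection on tables corrects a reply only when it is used, and under point mutation it has to keep correcting it. With time $t$, or mutation rate $\epsilon$, selection can attend to only of the order of $Nt$, or $N/\epsilon$, replies per round. This is the source of the logarithms in our bounds.

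The results support the view of \cite{LV} that responses to out-of-equilibrium play can keep a population away from the Nash outcome. With point mutations and $T+R+S>3P$, the modeller need not supply the Convincers and Followers. In long games their effect is a positive share of all play, from every initial state. The two limits involved do not commute. At fixed $N$ the fixed points approach full defection as mutation vanishes, while at fixed $\epsilon>0$ all trajectories stay away from it on average as $N$ grows.

Several questions remain open. Our bounds on the score are one-sided. Under unbiased mutation the guaranteed cooperation may be as uncoordinated as coin tossing, and we do not know whether the score per round tends to $M$ or can stay above it. For unbiased mutation with $T+R+S\le3P$ the bound does not force any cooperation. The short-game result concerns fixed points only, and the two constants in Proposition~2 do not match. For uniform mutation alone we have bounded the transient but not the long run. Finally, the population is infinite and the replies are stored separately. Finite populations, and representations in which one gene governs many histories, call for other arguments.

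\appendix

\section*{Appendix A. The drift score as a lower bound}

We prove Proposition~4. Fix a solution $x(t)$ of Equation~(\ref{eq:gen}). We first describe it by a line of descent. We then show that the population scores as well as a player drawn from $q$ (Lemma~1), that few entries deviate from $q$ (Lemma~2), and that such a player therefore earns almost the drift score (Lemma~3).

\subsection*{A.1. Lines of descent}

Let $(\xi_r)_{r\ge0}$ be the Markov chain on $\Omega$ given by mutation alone. Its initial table $\xi_0$ has distribution $x(0)$. Each entry $h$ has a Poisson clock of rate $\epsilon_{|h|}$, and there is a common clock of rate $\mu$. Entry $h$ is redrawn from $q_h$ when its own clock or the common clock rings. The initial table, the clocks and the draws are all independent. Put
\[
\Phi_t=\int_0^tu(\xi_r,x(r))\,dr,\qquad z_\sigma(t)=\E\big[\mathbf 1\{\xi_t=\sigma\}\,e^{\Phi_t}\big].
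\]
By the Markov property (the Feynman--Kac formula for a finite chain),
\[
\frac{dz_\sigma}{dt}=u(\sigma,x(t))\,z_\sigma+(Qz)_\sigma,\qquad z(0)=x(0).
\]
By Equation~(\ref{eq:gen}), the vector $x(t)\exp\int_0^ts(r)\,dr$ solves the same linear problem, so it equals $z(t)$. Summation over $\sigma$ gives
\begin{equation}
\int_0^ts(r)\,dr=\ln\E\,e^{\Phi_t}.
\label{eq:FK}
\end{equation}
Define the weighted law at time $t$ by $\E_t[Y]=\E[Ye^{\Phi_t}]/\E\,e^{\Phi_t}$. Under this law, $\xi_t$ has distribution $x(t)$.

\subsection*{A.2. The population keeps up with a random player}

\paragraph{Lemma 1:}
If $\epsilon_*>0$, then
\[
\int_0^ts(r)\,dr\ge\int_0^tu(q,x(r))\,dr-\frac{\Delta N(1+\ln N)}{\epsilon_*}.
\]
If $x(0)=q$, the inequality holds without the last term, for all nonnegative rates.

\paragraph{Proof:}
Let $\nu(r)$ be the unweighted distribution of $\xi_r$. Equation~(\ref{eq:FK}) and Jensen's inequality give
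\[
\int_0^ts(r)\,dr\ge\E\,\Phi_t=\int_0^tu(\nu(r),x(r))\,dr .
\]
If $x(0)=q$, then $\nu(r)=q$ for all $r$, and we are done.

In general, let $\xi'$ use the same clocks and draws as $\xi$, but start from an independent table with distribution $q$. Let $U_r$ be the set of entries not yet redrawn at time $r$. The tables $\xi_r$ and $\xi'_r$ agree outside $U_r$. Given the clocks, $\xi'_r$ has distribution $q$, so it is independent of $U_r$.

Against a fixed opponent, $\xi'_r$ consults $N$ entries. By independence, the probability that one of them lies in $U_r$ is at most $Ne^{-\epsilon_*r}$. If none does, $\xi_r$ and $\xi'_r$ produce the same play. Any two scores differ by at most $\Delta N$, and hence
\[
\big|u(\nu(r),x(r))-u(q,x(r))\big|\le\Delta N\min\{1,Ne^{-\epsilon_*r}\}.
\]
The integral of the minimum over $r\ge0$ is $(1+\ln N)/\epsilon_*$. \hfill$\square$

\subsection*{A.3. Few entries are held by selection}

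Fix $t\ge0$ and $j\in\{0,\dots,N-1\}$. For $h\in A^j$, let $\pi_h(r)$ be the total frequency in $x(r)$ of those strategies whose first $j$ actions against $\xi_r$ form the sequence $h$. This is the probability that $\xi_r$ uses its entry $h$. It depends on $\xi_r$ only through entries of length less than $j$. For every realisation of the chain,
\begin{equation}
\sum_{h\in A^j}\pi_h(r)=1 .
\label{eq:budget}
\end{equation}

Let $\mathcal F_h$ be the $\sigma$-field generated by the common clock and by the initial values, clocks and draws of all entries other than $h$. Let $p_h$ be the conditional distribution of $\xi_t(h)$ given $\mathcal F_h$, under the weighted law at time $t$, and put
\[
d_h=\frac12\sum_{a\in A}|p_h(a)-q_h(a)| .
\]

\paragraph{Lemma 2:}
Almost surely, $d_h\le\kappa$ and
\begin{equation}
d_h\le\kappa e^{-\epsilon_jt}+\frac{\Delta N}{4}\int_0^te^{-\epsilon_j(t-r)}\pi_h(r)\,dr .
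\label{eq:bias}
\end{equation}
If $x(0)=q$, the first term on the right can be omitted.

\paragraph{Proof:}
The total variation distance from $q_h$ is largest at a point mass, where it equals $1-q_h(a)\le\kappa$. This gives the first claim.

Now condition on $\mathcal F_h$. The paths of all other entries are then fixed, and so are $\pi_h(r)$ and the piecewise continuous functions
\[
g_a(r)=u\big(\xi_r[h,a],x(r)\big),\qquad a\in A .
\]
Changing the entry $h$ has no effect against an opponent whose first $j$ actions differ from $h$. Against any other opponent it changes the score by at most $\Delta N$. Therefore
\begin{equation}
\max_ag_a(r)-\min_ag_a(r)\le\Delta N\,\pi_h(r).
\label{eq:osc}
\end{equation}

Under the unweighted conditional law, $\xi_r(h)$ is a Markov chain on $A$. It is redrawn from $q_h$ at rate $\epsilon_j$, and also at the fixed times when the common clock rings. Put
\[
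y_a(r)=\frac{\E[\mathbf 1\{\xi_r(h)=a\}\,e^{\Phi_r}\mid\mathcal F_h]}{\E[e^{\Phi_r}\mid\mathcal F_h]} .
\]
Bayes' rule gives $y(t)=p_h$. At a ring of the common clock, $y$ is reset to $q_h$. Between rings we apply the Feynman--Kac formula to the chain $\xi_r(h)$, using $d\Phi_r/dr=g_{\xi_r(h)}(r)$. After normalisation it gives
\[
\frac{dy_a}{dr}=y_a(g_a-\bar g)+\epsilon_j\big(q_h(a)-y_a\big),\qquad\bar g=\sum_by_bg_b .
\]
Let $r_0$ be the last ring of the common clock in $[0,t]$, with $r_0=0$ if there is none. Variation of constants yields
\[
y_a(t)-q_h(a)=e^{-\epsilon_j(t-r_0)}\big(y_a(r_0)-q_h(a)\big)+\int_{r_0}^te^{-\epsilon_j(t-r)}\,y_a(g_a-\bar g)\,dr .
\]
The first term vanishes if the common clock has rung. It also vanishes if $x(0)=q$, since the initial entries are then independent and $y(0)=q_h$. Otherwise it contributes at most $\kappa e^{-\epsilon_jt}$ to $d_h$.

The mean absolute deviation of a random variable is at most its standard deviation, and hence at most half its range. By (\ref{eq:osc}),
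\[
\frac12\sum_ay_a|g_a-\bar g|\le\frac{\Delta N}{4}\pi_h(r),
\]
and (\ref{eq:bias}) follows. \hfill$\square$\\

The lemma does not assume that different entries are independent in the population. Its bounds hold simultaneously for all $h$ along a single line of descent, and they can therefore be added by means of (\ref{eq:budget}).

\subsection*{A.4. The score of a random player}

\paragraph{Lemma 3:}
If $\epsilon_*>0$, then for all $t\ge0$,
\[
|u(q,x(t))-u(q,q)|\le\Lambda\sum_{j=0}^{N-1}\Big(\kappa e^{-\epsilon_jt}+\min\Big\{\kappa,\frac{\kappa^j\Delta N}{4\epsilon_j}\Big\}\Big).
\]
If $x(0)=q$, then for all nonnegative rates,
\[
|u(q,x(t))-u(q,q)|\le\Lambda\sum_{j=0}^{N-1}\min\Big\{\kappa,\frac{\kappa^j\Delta Nt}{4}\Big\}.
\]

\paragraph{Proof:}
Let $\tau=\xi_t$ under the weighted law, so that $\tau$ has distribution $x(t)$. Let $\sigma$ be an independent table with distribution $q$. Write $\alpha_j$ and $\beta_j$ for the first $j$ actions of $\sigma$ and $\tau$ when they meet. Then $V(\alpha_N,\beta_N)=u(\sigma,\tau)$. A table never consults the same entry twice, so $V(\alpha_0,\beta_0)=u(q,q)$. It follows that
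\[
u(q,x(t))-u(q,q)=\sum_{j=0}^{N-1}I_j ,
\]
where $I_j$ is the expectation of $V(\alpha_{j+1},\beta_{j+1})-V(\alpha_j,\beta_j)$.

Fix $j$. For $h\in A^j$, let $\beta(h)$ be the first $j$ actions of $\tau$ against a player who plays the sequence $h$, and let $w_h$ be the probability, given $\tau$, that $\alpha_j=h$. This event prescribes the values of $j$ distinct entries of $\sigma$. Since $|A|\ge2$, every weight $q_{h'}(a)$ is at most $\kappa$. Hence
\begin{equation}
w_h\le\kappa^j,\qquad\sum_{h\in A^j}w_h=1 .
\label{eq:weights}
\end{equation}
Both $\beta(h)$ and $w_h$ depend only on entries of $\tau$ of length less than $j$, so they are $\mathcal F_h$-measurable.

Given $\tau$ and $\alpha_j=h$, the next action of $\sigma$ has distribution $q_{\beta(h)}$, and the next action of $\tau$ is $\tau(h)$. Also, $V(h,\beta)=\sum_bq_h(b)W(h,\beta;b)$ by definition. Thus
\begin{align*}
I_j&=\sum_{h\in A^j}\E_t\Big[w_h\Big(W\big(h,\beta(h);\tau(h)\big)-\sum_bq_h(b)\,W\big(h,\beta(h);b\big)\Big)\Big]\\
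&=\sum_{h\in A^j}\E_t\Big[w_h\sum_b\big(p_h(b)-q_h(b)\big)\,W\big(h,\beta(h);b\big)\Big],
\end{align*}
where the term with index $h$ has been conditioned on $\mathcal F_h$. As $b$ varies, $W$ stays in an interval of length at most $\Lambda$. The inner sum is therefore at most $\Lambda d_h$ in absolute value, and
\[
|I_j|\le\Lambda\,\E_t\sum_{h\in A^j}w_hd_h .
\]
The last sum is at most $\kappa$, because $d_h\le\kappa$. By (\ref{eq:budget}), (\ref{eq:bias}) and (\ref{eq:weights}), it is also at most
\[
\kappa e^{-\epsilon_jt}+\frac{\kappa^j\Delta N}{4}\int_0^te^{-\epsilon_j(t-r)}\,dr ,
\]
and the first term is absent if $x(0)=q$. The integral is at most $t$, and at most $1/\epsilon_j$ when $\epsilon_j>0$. Both claims follow. \hfill$\square$

\subsection*{A.5. Completing the proof}

Insert Lemma~3 into Lemma~1 and divide by $t$. The exponential terms have total integral at most $\Lambda N/\epsilon_*$, which gives part (a). The second bound of Lemma~3 is nondecreasing in time, which gives part (b).

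For part (c) we estimate the sum. Let $B\ge1$, and put $m=\log_{1/\kappa}B$ and $\theta=\lceil m\rceil-m$. Then
\[
\sum_{j\ge0}\min\{1,\kappa^jB\}=m+\theta+\frac{\kappa^\theta}{1-\kappa}\le m+\frac1{1-\kappa}.
\]
The inequality holds because $\theta+\kappa^\theta/(1-\kappa)$ is convex in $\theta$ and equals $1/(1-\kappa)$ at both $\theta=0$ and $\theta=1$. Since $\kappa\ge1/2$, we obtain
\begin{equation}
\sum_{j\ge0}\min\Big\{\kappa,\frac{\kappa^jB}{2}\Big\}\le\kappa\Big(\log_{1/\kappa}B+\frac1{1-\kappa}\Big).
\label{eq:sum}
\end{equation}
As $\ln(1/\kappa)\ge1-\kappa$, the right side is at most $(1+\ln B)/(1-\kappa)\le\ln(4B)/(1-\kappa)$. Take $B=\Delta N/(2\epsilon)$ and let $t\to\infty$ in part (a). This gives part (c) and completes the proof of Proposition~4.

\section*{Appendix B. Application to the Prisoners' Dilemma}

\paragraph{Proposition 1.}
Equation~(\ref{eq:dyn}) is the case $q_h(C)=1/2$, $\epsilon_j=\epsilon$ of Equation~(\ref{eq:gen}). Here $\kappa=1/2$, $u(q,q)=NM$, and
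\[
\Lambda=\frac{R+T}{2}-\frac{S+P}{2}=2L\le\Delta .
\]
For $\kappa=1/2$ the right side of (\ref{eq:sum}) equals $\frac12\log_2(4B)$. With $B=\Delta N/(2\epsilon)\ge1$, Proposition~4(a) becomes (\ref{eq:main}). Letting $t\to\infty$ and using $s\le NP+\gamma c$ gives (\ref{eq:share}). \hfill$\square$

\paragraph{Proposition 3.}
The same calculation, with Proposition~4(b) and $B=\Delta Nt/2\ge1$, gives (\ref{eq:transient}). Let $t_v$ be the supremum in (\ref{eq:last}). The set is not empty, since $s(0)=NM$. Choose
\[
t=\frac{2^{N(M-v)/(2L)}}{2\Delta N}.
\]
The assumption on $N$ ensures that $t\ge2/(\Delta N)$, so (\ref{eq:transient}) gives $\av{s}_t\ge Nv+N(M-v)/2$. On the other hand, $s\le NR$ at all times and $s\le Nv$ after $t_v$, so that $\av{s}_t\le Nv+N(R-v)t_v/t$. Comparing the two bounds gives (\ref{eq:last}). \hfill$\square$

\paragraph{Proposition 5.}
Now $\kappa=1-\delta$. Let two players be drawn from $q$, and let $e_k$ be the probability that a given one of them defects in round $k$. Then $e_1=\delta$ and $e_{k+1}=\delta(1-e_k)+e_k/2$, so $e_k\le2\delta$ by induction. A player earns at least $R$ when the opponent cooperates, and at least $S$ otherwise. Hence $u(q,q)\ge N(R-2\delta\Delta)$.

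To bound $\Lambda$, compare two continuations that start by differing in a single action. The distribution of each later action depends only on the opponent's action in the preceding round. Couple the continuations so that an action is the same in both if that preceding action was the same, and differs with probability $1/2-\delta$ otherwise. At most one action then differs in any round, and a difference survives $i$ further rounds with probability at most $2^{-i}$. This gives $\Lambda\le\Delta\sum_{i\ge0}2^{-i}=2\Delta$.

Proposition~4(c) now yields the bound on the score. In a round without mutual cooperation, the mean of the two payoffs is below $R$ by at least $\min\{R-P,\,R-(T+S)/2\}$. The bound on the share of mutual cooperation follows. \hfill$\square$

\section*{Appendix C. Fixed points in short games}

Let $x$ be a fixed point of Equation~(\ref{eq:dyn}) with $\epsilon>0$. If some $x_\sigma$ were zero, its equation would force $x_{\sigma^h}=0$ for all $h$. Repeating this argument would give $x=0$. Hence all $x_\sigma$ are positive. Dividing the equation for $\sigma$ by $x_\sigma$ and discarding the nonnegative inflow terms, we find
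\begin{equation}
s_\sigma-s\le\zeta\quad\text{for all }\sigma\in\Omega,\qquad\text{where }\zeta=\mu+2^{N-1}\epsilon .
\label{eq:nash}
\end{equation}
Thus $x$ is an approximate Nash equilibrium, and it remains to carry out the usual unraveling argument with an error term.

Fix $k\in\{1,\dots,N\}$ and put $G_k=c_k+\dots+c_N$, with $G_{N+1}=0$. Draw a strategy from $x$, modify it to defect from round $k$ onwards, and let it meet an independent opponent from $x$. The modification changes neither the first $k-1$ rounds nor the opponent's action in round $k$. In rounds $k,\dots,N$ the modified strategy therefore has an expected score of at least
\[
(N-k+1)P+(T-P)c_k .
\]
By (\ref{eq:round}), the unmodified one has at most $(N-k+1)P+\gamma G_k$. Inequality (\ref{eq:nash}) bounds the gain from the modification, so
\[
(T-P)(G_k-G_{k+1})-\gamma G_k\le\zeta .
\]
Since $T-P-\gamma=\min\{T-R,P-S\}>0$, this can be written
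\[
G_k\le\rho\,G_{k+1}+\frac{\zeta}{T-P-\gamma}.
\]
Iterating from $k=N$ down to $k=1$, and using $\rho-1=\gamma/(T-P-\gamma)$, we get $c=G_1\le\zeta(\rho^N-1)/\gamma$. This is (\ref{eq:fixed}).

For $\mu=0$ the bound is at most $\epsilon(2\rho)^N/(2\gamma)$, which tends to zero when $\lambda\log_2(2\rho)<1$. This proves part (i). Part (ii) follows from (\ref{eq:share}), because $N^{-1}\log_2(2\Delta N/\epsilon)\to1/\lambda$. The proof of Proposition~2 is complete.

\end{document}
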